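\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wF}{\widehat{F}}
\newcommand{\wG}{\widehat{G}}
\newcommand{\wt}{\widehat{\theta}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
{\LARGE\bf Sharp Bounds on the Number of Evaluations}\\[1ex]
{\LARGE\bf Needed to Estimate a Smooth Functional}\\[1ex]
{\LARGE\bf from Negatively Weighted Observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}
{\bf Abstract:}~~Withers and Nadarajah (2010) obtained third order
asymptotics for $T(\wF)$, where $\wF$ is a weighted empirical distribution of
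$n$ independent observations with different distributions. Their weights may be
negative, and they assume that $T$ is smooth on signed measures. We find what can
be done when $T$ is smooth only on probability distributions, and is known only
through $M$ evaluations of itself and its derivatives there.

Suppose that the weights have bounded mean square and that $F=E\wF$ is a
probability distribution. Let $d$ bound the total variation change in $F$ caused
by discarding the negative weights. Over such models, and over functionals with
$r\geq2$ bounded derivatives, the minimax error for $T(F)$ with $M\geq r$
evaluations has exact order
$$n^{-1/2}+\min\{d,(d/\log M)^{1/2}\}^r.$$
For fixed $d>0$, root-$n$ accuracy therefore takes $\exp\{\Theta(n^{1/r})\}$
evaluations. For $r\geq8$ the third order stochastic expansion takes
$\exp\{\Theta(n^{4/r})\}$. If the weights are non-negative, or the observations
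are identically distributed, $r$ evaluations suffice. The example behind the lower
bound also shows that no bounded linear operator extends smooth functionals of
probability distributions to twice differentiable functionals of signed measures.

\section{Introduction and Summary}

Withers and Nadarajah (2010) carried the third order theory of Withers (1983) over
to observations that are both weighted and non-identically distributed
({\it non-iid}). To allow negative weights they required the functional to be
smooth on signed measures, whereas the calculus of von Mises (1947) needs only
probability distributions. This paper shows how far that requirement can be
relaxed for functionals with bounded derivatives. With weighting alone, or with
non-iid observations alone, it can be dropped at almost no cost. When negative
weights meet non-iid observations it can still be dropped, but the number of
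evaluations needed in the worst case is exponential in a power of $n$. We find
that power.

Negative weights are used when the distribution of interest is a difference of
observable ones. This happens for compliers in instrumental variable models
(Imbens and Rubin, 1997), for mixtures with varying concentrations (Maiboroda and
Sugakova, 2012) and for subtractive mixtures (Zellinger et al., 2026). Andersen
and Maier (2022) give a method for removing such weights from simulated collision
data. The cost of signed sampling is known in physics as the sign problem. Troyer
and Wiese (2005) proved a form of it NP-hard, and Quek et al.\ (2024) proved lower
bounds for the related task of quantum error mitigation. Those results do not
concern smooth statistical functionals, and we know of no earlier bounds for the
problem studied here.

Several of our tools are borrowed. Hiding a bump from an algorithm is a standard
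device (Novak, 1988), as is hiding a random set from a value oracle (Feige et al.,
2011). Our estimate uses the iterated bootstrap (Hall and Martin, 1988; Jiao and
Han, 2020; Koltchinskii, 2022) and extrapolation in the amount of contamination,
as in Cook and Stefanski (1994). Bias expansions for functionals smooth on
probability distributions were given for iid samples by Chassagneux et al.\
(2022), and Lemma A.3 is of that kind.

Section 2 states the lower and upper bounds. Section 3 constructs the example
behind the lower bound, and also an explicit functional whose fast estimation would
solve a well known problem in learning theory. Section 4 treats extension to
signed measures. Appendix A collects the approximation lemmas, and Appendix B
proves the theorems.

Let $X_1,\ldots,X_n$ be independent in $R^s$ with distributions $F_1,\ldots,F_n$.
Fix $A\geq1$, and let the known real weights satisfy
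\begin{equation}
n^{-1}\sum_{i=1}^n w_i=1,\qquad W_2=n^{-1}\sum_{i=1}^n w_i^2\leq A^2.
\label{w}
\end{equation}
Put $u_i=w_i/n$, with positive and negative parts $u_i^{\pm}$, and put
$a=\sum u_i^-$. Then $1+2a=\sum|u_i|\leq A$. Set
$$
\wF=\sum u_i\delta_{X_i},\qquad F=\sum u_iF_i,\qquad
F^0=(1+a)^{-1}\sum u_i^+F_i .
$$
Let $\cP$ be the set of probability distributions, and $\|\cdot\|$ the total
variation norm, so that $\|G\|=1$ on $\cP$. For $0\leq d\leq2a$ define the class
of models
$$
\cM(d)=\{(F_1,\ldots,F_n):\ F\in\cP,\ \|F-F^0\|\leq d\}.
$$
The bound $\|F-F^0\|\leq2a$ always holds. One may take $d=0$ if no weight is
negative or if the observations are iid.

Let $\cS\supseteq\cP$ be a convex set of signed measures of mass 1. We write
$T\in C^r(\cS)$ if $T$ is bounded and measurable, is $r$ times continuously
differentiable on the convex hull of each finite subset of $\cS$, and has
derivatives
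$$
D^jT_G[\nu_1,\ldots,\nu_j]=\int T_G(x_1,\ldots,x_j)\,d\nu_1(x_1)\cdots d\nu_j(x_j),
\qquad 1\leq j\leq r,
$$
with bounded, symmetric, jointly measurable kernels. The directions $\nu_i$ have
mass 0. We normalize the kernels as usual, so that
$T_G(x_1,\ldots,x_j)=D^jT_G[\delta_{x_1}-G,\ldots,\delta_{x_j}-G]$. Set
$$
|T|_0=\sup_G|T(G)|,\qquad
|T|_j=\sup_{G,\ \|\nu_i\|\leq1}|D^jT_G[\nu_1,\ldots,\nu_j]|,\qquad
\|T\|_r=\max_{j\leq r}|T|_j .
$$
Unless stated otherwise $\cS=\cP$. The supremum of the $j$th kernel then lies
between $|T|_j$ and $2^j|T|_j$. Put $C^\infty=\bigcap_rC^r$. Positive constants
$c,C$ may change from line to line. In Theorems 2.1 and 2.2, Corollary 2.1 and
Appendix A they depend only on $r$, $A$ and, where an $L^p$ norm appears, $p$.

\begin{example}\rm
Let $n$ be even and $a>0$ be fixed. Half of the observations come from a
contaminated distribution $P=(F+aQ)/(1+a)$, and half from the contaminant $Q$.
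Give them weights $2(1+a)$ and $-2a$. Then $E\wF=(1+a)P-aQ=F$. If $P$ and $Q$ are
continuous, $\wF$ has negative mass $a$ however large $n$ is. So $T(\wF)$ is
undefined when $T$ is given only on $\cP$, and the normalized positive part of
$\wF$ estimates $F^0=P$ rather than $F$.
\end{example}

\section{Lower and Upper Bounds for Estimates}

What can take the place of $T(\wF)$? An {\it $M$-call estimate} $\wt$ is a
measurable rule of the following kind. It sees the data and independent random
numbers, and it knows the weights, $r$ and $d$. It chooses $G_1,\ldots,G_M$ in
$\cP$, each in the light of the earlier answers. For each $G_l$ it is told $T(G_l)$
and the whole of every derivative kernel of $T$ at $G_l$. It has no other
information about $T$. Its computing power is unlimited, and the $G_l$ need not be
supported on the data. The definition covers substitution of a clipped, smoothed
or projected version of $\wF$, together with jackknife, bootstrap and influence
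function corrections made within $\cP$.

The cumulant expansions of Withers and Nadarajah are computed from the partial sums
$$
S_m=T(F)+\sum_{j=1}^{m-1}D^jT_F[(\wF-F)^j]/j!
$$
of the von Mises series, where $\nu^j$ stands for $j$ copies of $\nu$. These make
sense even if $T(\wF)$ does not. Note that $S_1=T(F)$. We ask how closely $S_m$
can be reproduced. Throughout this section (\ref{w}) holds, $M\geq r\geq2$ are
integers, $0\leq d\leq2a$, and
$$
\rho=\min\{d,\ (d/\log M)^{1/2}\}.
$$

\begin{theorem}
Let $d>0$. For every $M$-call estimate and every $T\in C^r$ there are a model in
$\cM(d)$ and a functional $T^*$ with $\|T^*-T\|_r\leq1$ such that

(i) $T^*-T$ equals the constant $c\rho^r$ in a neighbourhood of $F$;

(ii) with probability at least $1-2M^{-3}$, the estimate returns the same value
for $T^*$ as for $T$.
\end{theorem}

\begin{theorem}
There is an $M$-call estimate, linear in $T$ and using no derivatives, such that
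$$
\|\wt-S_m\|_{L^p}\leq C(n^{-m/2}+\rho^r)
$$
for all $T$ with $\|T\|_r\leq1$, all models in $\cM(d)$, all integers
$1\leq m\leq r/2$ and all $1\leq p<\infty$.
\end{theorem}

In the next two corollaries the supremum is over $\|T\|_r\leq1$ and $\cM(d)$.

\begin{corollary}
The infimum over $M$-call estimates of $\sup E|\wt-T(F)|$ lies between
$c(n^{-1/2}+\rho^r)$ and $C(n^{-1/2}+\rho^r)$.
\end{corollary}

\begin{corollary}
Let $n\to\infty$ with $d>0$ fixed, and let $1\leq m\leq r/2$. There are $M_n$-call
estimates with $\sup E|\wt-S_m|=O(n^{-m/2})$ if and only if
$\liminf n^{-m/r}\log M_n>0$.
\end{corollary}

So for fixed $d>0$, a number of calls that grows like a power of $n$ gives only
the rate $(\log n)^{-r/2}$. By contrast, if $T$ is $C^2$ on the signed measures of
norm at most $1+2a$ and can be evaluated there, the single value $T(\wF)$ has error
$O(n^{-1/2})$. This follows from Lemma A.2 and the bounded differences inequality.

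\begin{note}\rm
The third order theory is the case $m=4$. If $r\geq8$ and $\log M\geq n^{4/r}$,
Theorem 2.2 gives $\wt-S_4=O(n^{-2})$ in every $L^p$. By Lemma A.1,
$S_4-T(F)=O(n^{-1/2})$ in every $L^p$. Multilinearity of cumulants and H\"older's
inequality then give $\kappa_j(\wt)-\kappa_j(S_4)=O(n^{-(j+3)/2})$. So $\wt$ has
the cumulant coefficients $a_{21},a_{11},a_{32},a_{22},a_{43}$ of Withers and
Nadarajah, where $a_{ji}$ multiplies $n^{-i}$ in $\kappa_j$. We do not claim that
the resulting Edgeworth series is valid, as that needs a non-lattice condition.
\end{note}

The lower bound persists if one asks only for the right distribution.

\begin{corollary}
Let the weights be uniformly bounded, let $d>0$ be fixed, and let $r\geq3$. Suppose
that for some $M_n$-call estimates the distribution function of
$(n/a_{21})^{1/2}\{\wt-T(F)\}$ is within $O(n^{-3/2})$ of the formal Edgeworth
series for $T(\wF)$, taken to the term in $n^{-1}$. Suppose that this holds
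uniformly in the argument, in $\|T\|_r\leq2$, and in the models of $\cM(d)$ with
$a_{21}\geq1/4$. Then $\liminf n^{-4/r}\log M_n>0$.
\end{corollary}

In these bounds the worst functional and model may change with $n$. The next
result holds both fixed.

\begin{theorem}
Take the setting of Example 1.1.

(i) Let $\wt_n$ be $M_n$-call estimates, where $\log M_n=O(n^\gamma)$ for every
$\gamma>0$. Then there are $T\in C^\infty$ and $P,Q$ with $F\in\cP$, none depending
on $n$, such that
$$
\limsup_{n\to\infty}\Pr\{|\wt_n-T(F)|>n^{-\gamma}\}\geq1/2
\quad\mbox{for every }\gamma>0 .
$$

(ii) For each $\gamma>0$ and $m\geq1$ there are estimates with at most
$\exp(n^\gamma)$ calls such that $\wt_n-S_m=O(n^{-m/2})$ in every $L^p$, for all
$T\in C^\infty$ and all $P,Q$ with $F\in\cP$.
\end{theorem}

\section{Two Examples}

The first example is a smooth bump around $F$ that cannot be located from the data.

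\begin{example}\rm
{\bf A hidden labelling.}
Identify $2N$ points of $R^s$ with the pairs $(x,y)$, where $x\in\{1,\ldots,N\}$ is
a {\it site} and $y\in\{0,1\}$ is a {\it label}. For $b\in\{0,1\}^N$ let
$P_{b,\eta}$ be the distribution under which $x$ is uniform, and $y$ is $b_x$
reversed with probability $\eta$. Given $0<d\leq2a$, put
\begin{equation}
\eta_+=\frac{d}{4(1+a)},\quad \eta_-=\frac{d}{4a},\qquad
F_i=\begin{cases}P_{b,\eta_+}&\text{if }w_i>0,\\
P_{b,\eta_-}&\text{if }w_i\leq0.\end{cases}
\label{model}
\end{equation}
Then $\eta_+<\eta_-\leq1/2$. Since $P_{b,\eta}$ is affine in $\eta$ and
$(1+a)\eta_+=a\eta_-$, the noise cancels and $F=P_{b,0}$. Also
$\|F-F^0\|=2\eta_+\leq d$. So the model is in $\cM(d)$.

For $G\in\cP$ let $g_x$ be the mass of site $x$, and set
$$
q(G)=\sum_xg_x^2,\qquad \alpha_b(G)=1-\sum_xG\{(x,b_x)\}.
$$
Fix an infinitely differentiable $\psi:R\to[0,1]$ equal to 1 on $(-\infty,1/2]$
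and to 0 on $[1,\infty)$. For $0<\epsilon\leq1$ define
$$
H_b(G)=\psi(\alpha_b(G)/\epsilon)\ \psi(q(G)/\epsilon^2).
$$
Say that $G$ {\it finds} $b$ if $\alpha_b(G)<\epsilon$ and $q(G)<\epsilon^2$. Such
a $G$ is spread over many sites and puts nearly all of its mass on correct labels.
We need five facts.

(a) {\it If $G$ does not find $b$, then $H_b$ and all its derivatives vanish at
$G$.} This holds because $\psi$ and its derivatives vanish on $[1,\infty)$.

(b) {\it If $N>2/\epsilon^2$, then $H_b=1$ near $F$.} Indeed $\alpha_b(F)=0$ and
$q(F)=1/N$.

(c) {\it $\|H_b\|_r\leq C_r\epsilon^{-r}$, where $C_r$ depends only on $r$.} By (a)
we may suppose that $q(G)<\epsilon^2$, so that every $g_x<\epsilon$. The first two
derivatives of $q/\epsilon^2$ then have norms at most $2/\epsilon$ and
$2/\epsilon^2$. The first derivative of $\alpha_b/\epsilon$ has norm at most
$1/\epsilon$. Higher derivatives are zero. The chain and product rules give (c).

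(d) {\it Let $b_1,\ldots,b_N$ be independent, each taking both values with
probability at least $\pi$, where $\pi\geq4\epsilon$. Then any fixed $G\in\cP$
finds $b$ with probability at most $\exp\{-\pi/(4\epsilon^2)\}$.}
To see this, suppose that $q(G)<\epsilon^2$ and put $\lambda=\epsilon^{-2}$. Write
$\alpha_b(G)=(1-\sum g_x)+\sum Z_x$, where the $Z_x=G\{(x,1-b_x)\}$ are independent.
Then
$$
1-Ee^{-\lambda Z_x}\geq\pi\sum_{y=0}^1\left(1-e^{-\lambda G\{(x,y)\}}\right)
\geq\pi(1-e^{-\lambda g_x})\geq\pi(\lambda g_x-\lambda^2g_x^2/2).
$$
So $Ee^{-\lambda\alpha_b(G)}\leq\exp\{-\pi\lambda+\pi\lambda^2q(G)/2\}
\leq e^{-\pi\lambda/2}$. By Markov's inequality,
$\Pr\{\alpha_b(G)<\epsilon\}\leq e^{\lambda\epsilon-\pi\lambda/2}\leq
e^{-\pi\lambda/4}$.

(e) {\it Let $b$ be uniform on $\{0,1\}^N$, let the data follow (\ref{model}), and
let $\ell\geq1$. Outside an event of probability at most $n^{\ell+1}N^{-\ell}$, the
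$b_x$ are independent given the data, and each takes both values with conditional
probability at least $\eta_+^\ell/2$.}
The exceptional event is that some site is observed more than $\ell$ times. The
likelihood is proportional to a product over sites. Off this event the factor for
each site lies in $[\eta_+^\ell,1]$, and Bayes' formula gives (e).
\end{example}

Example 3.1 relies on the functional being known only through calls. In the next
example it is given by a formula.

\begin{example}\rm
{\bf A parity functional.}
For $\ell\geq2$, code the sets $\{0,1\}^\ell\times\{0,1\}$ as disjoint sets of
integers with $O(\ell)$ digits. Define a function $f_\ell$ of $\ell+2$ points as
follows. It is 1 if all the points $(x_i,y_i)$ lie in the $\ell$th set, and the
equations $x_i\cdot\beta=y_i$ modulo 2 have a unique solution, whose first
coordinate is 1. Otherwise it is 0. Put
$$
T(G)=\sum_{\ell\geq2}\omega_\ell\int f_\ell\,dG^{\ell+2},\qquad
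\omega_\ell=2^{-\lceil\log_2\ell\rceil^2}.
$$
Then $|T|_j\leq\sum\omega_\ell(\ell+2)^j<\infty$, so $T\in C^\infty$. Each $f_\ell$
is computed by Gaussian elimination, so $T(G)$ is easy to estimate from a sample
from $G$.

Now take the setting of Example 1.1. Suppose that for some $\gamma>0$ an estimate
computable in time polynomial in the length of the data satisfies
$\Pr\{|\wt-T(F)|>n^{-\gamma}\}\leq1/3$ for all large $n$, uniformly over $P,Q$ on
the integers with $F\in\cP$. Use the sites $x\in\{0,1\}^\ell$ and the labels
$b_x=x\cdot\beta$ modulo 2 in (\ref{model}), with $d=2a$. Then $Q$ is uniform and
can be simulated. A draw from $P$ is a random linear equation for $\beta$ that is
wrong with probability $a/\{2(1+a)\}$. Also $T(F)=\omega_\ell p_\ell\beta_1$, where
$p_\ell$ is the probability that $\ell+2$ random vectors span $\{0,1\}^\ell$. A
union bound over hyperplanes gives $p_\ell\geq3/4$.

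Choose $n=2^{O(\log^2\ell)}$ with $n^{-\gamma}<\omega_\ell/4$. Comparing $\wt$ with
$3\omega_\ell/8$ recovers $\beta_1$ with probability at least $2/3$. Repeating this
and permuting coordinates recovers $\beta$ in time $2^{O(\log^2\ell)}$. This would
solve the problem of learning parity with constant noise, for which the best time
bound that we know is $2^{O(\ell/\log\ell)}$ (Blum et al., 2003).
\end{example}

\section{Extending a Functional to Signed Measures}

One might hope to meet the hypothesis of Withers and Nadarajah by extending $T$ off
$\cP$. In each finite dimension there is a bounded linear extension operator (Stein,
1970), and Chang (2017) constructed Whitney extension operators whose norms grow
polynomially with the dimension. For Lipschitz functions, obstructions to linear
extension in infinite dimensions go back to Lindenstrauss (1964). Example 3.1 gives
an obstruction on the simplex that survives the loss of any number of derivatives.

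Fix $a>0$, and let $\cS_a$ be the set of signed measures of mass 1 and norm at most
$1+2a$. An {\it extension operator with constant $K$} is a linear map
$T\mapsto\widetilde T$ from $C^r(\cP)$ to $C^2(\cS_a)$ such that $\widetilde T=T$ on
$\cP$ and $\|\widetilde T\|_2\leq K\|T\|_r$. Let $K_N$ be the infimum of such $K$
when the sample space has $2N$ points.

\begin{theorem}
Fix $a>0$, $r\geq2$ and $\gamma>0$. Then $K_N\geq cN^{1-\gamma}$. If $r\geq5$, then
$K_N\leq CN$, so that $K_N=N^{1+o(1)}$. Here $c$ and $C$ do not depend on $N$. On
the sample space $R^s$ there is no extension operator with a finite constant, even
if it need only be defined on $C^\infty$.
\end{theorem}

\begin{note}\rm
Theorem 4.1 concerns linear operators. We have not determined whether each
individual $T\in C^\infty$ has an extension in $C^2(\cS_a)$. Nor have we determined
whether Theorem 2.2 holds for $m>r/2$.
\end{note}

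\appendix
\section*{Appendix A: Moment Bounds and Polynomial Approximation}
\refstepcounter{section}

\begin{lemma}
Let $\Delta=\sum v_i(\delta_{X_i}-F_i)$, where the $v_i$ are complex and
$\sum|v_i|^2\leq\tau^2$. For a bounded measurable function $g$ of $j$ points, and
even $p$,
$$
\left\|\int g\,d\Delta^j\right\|_{L^p}\leq\sup|g|\ \{2e\tau(pj)^{1/2}\}^j .
$$
\end{lemma}

\noindent{\bf Proof.}
Expand the $p$th power of the modulus as a sum over sequences $i_1,\ldots,i_L$,
where $L=pj$. A term in which some index occurs exactly once has mean zero. Any
other term is at most $\sup|g|^p\,2^L\prod_l|v_{i_l}|$ in modulus. The sum of
$\prod_l|v_{i_l}|$ over these other sequences is $L!$ times the coefficient of $z^L$
in $\prod_i(e^{z|v_i|}-z|v_i|)$. This series has non-negative coefficients, and
$e^x-x\leq e^{x^2}$. So the sum is at most $L!\,z^{-L}e^{z^2\tau^2}$ for every $z>0$.
Taking $z=L^{1/2}/\tau$ bounds it by $(e\tau L^{1/2})^L$. \done

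\begin{lemma}
Let $\Psi\in C^2(\cS)$. Let the $Y_i$ be independent with distributions $Q_i$, and
put $G_l=G+\sum_{i\leq l}v_i(\delta_{Y_i}-Q_i)$ with real $v_i$. If
$G_0,\ldots,G_L$ lie in $\cS$, then
$|E\Psi(G_L)-\Psi(G)|\leq2|\Psi|_2\sum v_i^2$.
\end{lemma}

\noindent{\bf Proof.}
Expand $\Psi(G_l)$ about $G_{l-1}$. The linear term has mean zero, and the remainder
is at most $|\Psi|_2(2v_l)^2/2$. Sum over $l$. \done

For an integer $k\geq r$ define the Bernstein operator $B$ by
$$
BT(\mu)=\int T\Big(k^{-1}\sum_{i=1}^k\delta_{y_i}\Big)\,d\mu(y_1)\cdots d\mu(y_k).
$$
It uses $T$ only on $\cP$, but is a polynomial defined for every complex measure
$\mu$ of mass 1. With $h=\lceil r/2\rceil$ put
\begin{equation}
T^{[k]}=BV=\sum_{i=1}^h(-1)^{i-1}\binom hiB^iT,\qquad
V=\sum_{i=0}^{h-1}(I-B)^iT .
\label{Tk}
\end{equation}
On $\cP$ we have $T-T^{[k]}=(I-B)^hT$.

\begin{lemma}
If $r\geq2$ and $\|T\|_r\leq1$, then $\|V\|_r\leq C$ and
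\begin{eqnarray}
|T^{[k]}|_j&\leq&Ck^{\max(j-r,0)}\quad\mbox{for all }j\geq0,\label{high}\\
|T^{[k]}-T|_j&\leq&Ck^{-(r-j)/2}\quad\mbox{for }0\leq j\leq r.\label{low}
\end{eqnarray}
\end{lemma}

\noindent{\bf Proof.}
Let $j\leq k$, $(k)_j=k!/(k-j)!$, and let the $Y_i$ be iid from $G\in\cP$. Then
$D^j(BT)_G$ is represented by the kernel
$$
(k)_j\,E\,T\Big(k^{-1}\sum_{i\leq j}\delta_{x_i}+k^{-1}\sum_{j<i\leq k}\delta_{Y_i}\Big).
$$
The directions have mass 0, so we may add any function that omits one of the $x_i$.
Put $l=\min(j,r)$, and take the mixed difference between $\delta_{x_i}$ and $G$ in
the first $l$ places. This gives the equivalent kernel
\begin{equation}
(k)_jk^{-l}\int_{[0,1]^l}E\,D^lT_{G'}[\delta_{x_1}-G,\ldots,\delta_{x_l}-G]\,
dt_1\cdots dt_l,
\label{kernel}
\end{equation}
where $t_i=1$ for $l<i\leq j$ and
$$
G'=G+k^{-1}\sum_{i\leq j}t_i(\delta_{x_i}-G)
+k^{-1}\sum_{j<i\leq k}(\delta_{Y_i}-G)\in\cP .
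$$
So $|BT|_j\leq2^lk^{j-l}|T|_l$. Hence $B$ is bounded, uniformly in $k$, in each of
the norms $\|\cdot\|_0,\ldots,\|\cdot\|_r$. This gives $\|V\|_r\leq C$, and then
(\ref{high}).

Next let $j\leq r-2$. With $G$ and the $x_i$ held fixed, the integrand of
(\ref{kernel}) is a function $\Psi(G')$ with $\|\Psi\|_2\leq2^j\|T\|_{j+2}$. Deleting
the first sum in $G'$ changes it by at most $2j\|\Psi\|_2/k$. Lemma A.2 shows that
deleting the second then changes its mean by at most $2\|\Psi\|_2/k$. Also
$(k)_jk^{-j}=1+O(1/k)$. Therefore
\begin{equation}
\|(I-B)T\|_j\leq Ck^{-1}\|T\|_{j+2}.
\label{step}
\end{equation}

We also need, for $S\in C^r$, $0\leq i<j<l\leq r$ and $0<t\leq1$, the inequality
\begin{equation}
|S|_j\leq C(t^{i-j}|S|_i+t^{l-j}|S|_l).
\label{interp}
\end{equation}
To prove it, evaluate $D^iS[\delta_{x_1}-G,\ldots,\delta_{x_i}-G]$ at
$G+\sum_{i<\iota\leq j}z_\iota(\delta_{x_\iota}-G)$, which is in $\cP$ for $z$ in the
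cube $[0,t/l]^{j-i}$. The Taylor polynomial in $z$ of degree $l-i-1$ is at most
$C(|S|_i+t^{l-i}|S|_l)$ on the cube. Its coefficient of $\prod z_\iota$ is
$S_G(x_1,\ldots,x_j)$. Rescale the cube and use equivalence of norms on polynomials
of bounded degree.

For even $r$, iterating (\ref{step}) gives $|(I-B)^hT|_0\leq Ck^{-r/2}$. For odd
$r=2h-1$, put $S=(I-B)^{h-1}T$. By (\ref{step}) and the boundedness of $B$, we have
$|S|_1\leq Ck^{1-h}$ and $|S|_3\leq Ck^{2-h}$. Then (\ref{interp}) with $t=k^{-1/2}$
gives $|S|_2\leq Ck^{3/2-h}$, and Lemma A.2 gives $|(I-B)S|_0\leq Ck^{-r/2}$. This
proves (\ref{low}) for $j=0$. The case $j=r$ follows from (\ref{high}). The other
cases follow from (\ref{interp}) with $i=0$, $l=r$ and $t=k^{-1/2}$. \done

\begin{lemma}
Let the real numbers $v_i$ satisfy $\sum v_i=1$, $\sum v_i^2\leq A^2/n$ and
$G=\sum v_iF_i\in\cP$. Let $\|T\|_r\leq1$ and $1\leq m\leq r/2$. Put
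$\wG=\sum v_i\delta_{X_i}$ and $S=\sum_{j<m}D^jT_G[(\wG-G)^j]/j!$.

(i) If $r\leq k\leq r+n^{1/2}$, then
$\|T^{[k]}(\wG)-S\|_{L^p}\leq C(n^{-m/2}+k^{-r/2})$.

(ii) If every $v_i\geq0$, then $\|T(\wG)-S\|_{L^p}\leq Cn^{-m/2}$.
\end{lemma}

\noindent{\bf Proof.}
We may take $p$ even. The polynomial $T^{[k]}$ equals its Taylor series about $G$,
and $kn^{-1/2}\leq r+1$. By (\ref{high}) and Lemma A.1, the term of order $j\geq m$
has $L^p$ norm at most
$$
Ck^{j-m}(Cj/n)^{j/2}/j!\leq n^{-m/2}C^jj^{j/2}/j!.
$$
These bounds sum to at most $Cn^{-m/2}$. By (\ref{low}) and Lemma A.1, the term of
order $j<m$ differs from the corresponding term of $S$ by at most
$Ck^{-(r-j)/2}n^{-j/2}\leq Ck^{-r/2}$. This proves (i). In (ii) we have $\wG\in\cP$,
so $|T(\wG)-T^{[k]}(\wG)|\leq Ck^{-r/2}$. Take $k=r+\lfloor n^{1/2}\rfloor$. \done

\section*{Appendix B: Proofs for Sections 2 and 4}
\refstepcounter{section}

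{\bf Proof of Theorem 2.1.}
Use Example 3.1 with
\begin{equation}
\pi=\frac{d}{8(1+A)},\qquad\epsilon=\frac{\rho}{32(1+A)},\qquad
N\mbox{ even},\quad N>\max(n^2M^3,2/\epsilon^2).
\label{choice}
\end{equation}
Then $4\epsilon\leq\pi\leq\eta_+/2$, and
$\pi/(4\epsilon^2)=32(1+A)d/\rho^2\geq4\log M$. Put
$T^*=T+\epsilon^rH_b/C_r$. Facts (b) and (c) give (i) and the bound on the norm, for
every $b$.

Let $b$ be uniform, and run the estimate on $T$. Its calls $G_1,\ldots,G_M$ are
functions of the data and the random numbers alone. Condition on these, and apply (e)
with $\ell=1$ and then (d). The probability that some $G_l$ finds $b$ is at most
$n^2/N+M\cdot M^{-4}\leq2M^{-3}$. If none does, then by (a) and induction on $l$ the
run on $T^*$ makes the same calls, gets the same answers and returns the same value.
The bound holds on average over $b$, and so for some $b$. \done

\noindent{\bf Proof of Theorem 2.2.}
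Define a path of weights by
$$
u_i(t)=(1-t)u_i^+/(1+a)+tu_i .
$$
They add to 1, equal $u_i$ at $t=1$, and are non-negative for $-1/A\leq t\leq0$. For
complex $t$ we have $|u_i(t)|\leq\max(1,|t|)|u_i|$. Put
$$
\wF^t=\sum u_i(t)\delta_{X_i},\qquad F^t=E\wF^t=F^0+t(F-F^0),\qquad
\Delta_t=\wF^t-F^t .
$$
Then $F^t\in\cP$ for $-1/A\leq t\leq1$. We work at $t\leq0$ and extrapolate to $t=1$.

For $0\leq l<J$ let $t_l=-l/(JA)$ and $c_l=\prod_{i\neq l}(1-t_i)/(t_l-t_i)$. Then
$\sum c_lf(t_l)=f(1)$ for every polynomial $f$ of degree less than $J$. With
$\Lambda=4eA$,
$$
\sum_l|c_l|\leq\sum_l\frac{(2JA)^{J-1}}{l!\,(J-1-l)!}
=\frac{(4JA)^{J-1}}{(J-1)!}\leq\Lambda^J .
$$
Let $M_0$ be a large constant depending on $r$ and $A$.

{\it Case 1: $d\log M\leq1$ or $M<M_0$.} Here $d\leq C\rho$. Take $J=r$ and
$\wt=\sum c_lT(\wF^{t_l})$, which makes $r$ calls. Put
$Z_j(t)=D^jT_{F^t}[\Delta_t^j]$, so that $S_m=\sum_{j<m}Z_j(1)/j!$. By Lemma A.4(ii),
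$T(\wF^{t_l})$ is within $Cn^{-m/2}$ of $\sum_{j<m}Z_j(t_l)/j!$ in $L^p$.

On $[-1/A,1]$ the kernel $D^jT_{F^t}[\delta_{x_1}-F,\ldots,\delta_{x_j}-F]$ differs
by at most $Cd^{r-j}$ from its Taylor polynomial in $t$ of degree $r-j-1$ about 0.
Also $\Delta_t$ is affine in $t$. So by Lemma A.1, $Z_j(t)$ is a random polynomial of
degree less than $r$, plus an error of $L^p$ norm at most
$Cd^{r-j}n^{-j/2}\leq C(d^r+n^{-r/2})$. The extrapolation is exact on the polynomial.
Hence $\|\wt-S_m\|_{L^p}\leq C(n^{-m/2}+d^r)$.

{\it Case 2: $d\log M>1$ and $M\geq M_0$.} Here $\rho^2=d/\log M\geq(\log M)^{-2}$.
Put
$$
R=e\Lambda,\qquad J=\left\lceil\frac{\log M}{8\log\Lambda}\right\rceil,\qquad
k=r+\left\lfloor\min\left(n^{1/2},\frac{J}{2Rd}\right)\right\rfloor,
$$
and consider the random polynomial $f(t)=T^{[k]}(\wF^t)$. Lemma A.4(i) gives
\begin{equation}
\|f(1)-S_m\|_{L^p}\leq C(n^{-m/2}+\rho^r).
\label{e1}
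\end{equation}
For complex $t$ with $|t|=R$ we have $\|F^t\|\leq1+Rd$. Expand
$f(t)=BV(F^t+\Delta_t)$ by the binomial theorem and use Lemma A.1. This gives
$$
\|f(t)\|_{L^p}\leq C(1+Rd)^k\sum_{j=0}^k\frac{k^j}{j!}(Cj/n)^{j/2}
\leq Ce^{Rdk}\leq Ce^{J/2}.
$$
By Cauchy's formula and Minkowski's inequality, the coefficient of $t^j$ in $f$ has
$L^p$ norm at most $Ce^{J/2}R^{-j}$. Only the powers $j\geq J$ contribute to the
extrapolation error, so
\begin{equation}
\Big\|\sum_lc_lf(t_l)-f(1)\Big\|_{L^p}
\leq C(1+\Lambda^J)e^{J/2}R^{-J}\leq Ce^{-J/2}\leq CM^{-c}.
\label{e2}
\end{equation}

It remains to compute $f(t_l)$. Start from $G^{(0)}=\wF^{t_l}\in\cP$, and let
$G^{(i)}$ be the empirical distribution of $k$ draws from $G^{(i-1)}$. By (\ref{Tk}),
$\sum_{i=1}^h(-1)^{i-1}\binom hiT(G^{(i)})$ has conditional mean $f(t_l)$ given the
data. It is bounded by $2^h$ and costs $h$ calls. Let $\widehat f_l$ be the average of
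$\lfloor M/(Jh)\rfloor$ conditionally independent copies. This number is at least
$M^{1/2}$ if $M_0$ is large. Take $\wt=\sum c_l\widehat f_l$. By Hoeffding's
inequality,
\begin{equation}
\Big\|\wt-\sum_lc_lf(t_l)\Big\|_{L^p}\leq C\Lambda^JM^{-1/4}\leq CM^{-1/8}.
\label{e3}
\end{equation}
Since $\rho\geq1/\log M$, the bounds (\ref{e2}) and (\ref{e3}) are at most $C\rho^r$.
Add them to (\ref{e1}). \done

\noindent{\bf Proof of Corollaries 2.1 and 2.2.}
The upper bounds are Theorem 2.2. Apply Theorem 2.1 with $T=0$. Then $S_m$ is 0 for
$T$ and $c\rho^r$ for $T^*$, and the two outputs agree with probability at least
$3/4$. So one of the two values of $E|\wt-S_m|$ is at least $3c\rho^r/8$. For fixed
$d>0$, we have $\rho^r=O(n^{-m/2})$ if and only if $\liminf n^{-m/r}\log M_n>0$. This
proves Corollary 2.2.

For the term $n^{-1/2}$ in Corollary 2.1, take iid Bernoulli observations with mean
$1/2\pm n^{-1/2}/8$, and let $T(G)$ be the mass at 1. Both models are in $\cM(0)$. The
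Kullback--Leibler divergence between the two samples is at most $1/2$, so Le Cam's two
point bound gives a risk of at least $cn^{-1/2}$. \done

\noindent{\bf Proof of Corollary 2.3.}
We may replace $M_n$ by $\max(M_n,n)$. With $N$ as in (\ref{choice}), let $T(G)$ be
the mass of the sites $x\leq N/2$. Apply the proof of Theorem 2.1 to this $T$. Sites
are uniform under every $F_i$, so $a_{21}=W_2/4\geq1/4$. The functionals $T$ and $T^*$
have the same derivatives at $F$, and so the same formal Edgeworth series $\Psi_n$.
This is the series for a weighted sum of fair Bernoulli variables. Hence $\Psi_n$ and
$\Psi_n'$ converge uniformly to the standard normal distribution function and density.

With probability at least $1-2n^{-3}$, the standardized estimate for $T^*$ equals that
for $T$ minus $\tau=c\rho^r(n/a_{21})^{1/2}$. The hypothesis therefore gives
$\Psi_n(\tau)-\Psi_n(0)=O(n^{-3/2})$. It follows that $\tau\to0$, and then that
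$\tau=O(n^{-3/2})$. So $\rho^r=O(n^{-2})$, which is the assertion. \done

\noindent{\bf Proof of Theorem 2.3.}
Take $d=2a$. Part (ii) is Theorem 2.2 with $r\geq\max(2m,m/\gamma)$.

For (i) we may suppose that $M_n\geq n$. The $\epsilon$ of (\ref{choice}) satisfies
$1/\epsilon=O(n^\gamma)$ for every $\gamma>0$. So there are even $n_1<n_2<\cdots$ such
that, with $\epsilon_l,N_l$ given by (\ref{choice}) at $n=n_l$,
$$
\lambda_l=(2^{-l}\epsilon_l)^l>2n_l^{-1/l}.
$$
Place copies of Example 3.1 with these parameters on disjoint sets $\Omega_l$,
$l\geq1$. Let their labellings $b(l)$, and further variables $z_l\in\{0,1\}$, be
independent and uniform. Put $P=\sum2^{-l}P_{b(l),\eta_+}$,
$Q=\sum2^{-l}P_{b(l),\eta_-}$ and
$$
T(G)=\sum_{l\geq1}z_l\lambda_l\{1-\psi(2^{l+1}G(\Omega_l))\}\,
H_{b(l)}(G(\cdot\mid\Omega_l)).
$$
The $l$th term is taken as zero when $G(\Omega_l)\leq2^{-l-2}$. Elsewhere the $j$th
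derivative of $G\mapsto G(\cdot\mid\Omega_l)$ has norm $O(2^{lj})$. By (c) and the
chain rule, the $l$th term has $C^r$ norm $O((2^{-l}\epsilon_l)^{l-r})$ for each $r$.
So $T\in C^\infty$. Also $F=\sum2^{-l}P_{b(l),0}\in\cP$ and $T(F)=\sum z_l\lambda_l$.

Let $n=n_l$, and condition on all $b(i),z_i$ with $i\neq l$. The $l$th term vanishes
with all its derivatives at $G$, unless $G(\Omega_l)>0$ and $G(\cdot\mid\Omega_l)$ finds
$b(l)$. Fact (e) still holds for $b(l)$, since only the observations in $\Omega_l$ carry
information about it. As in the proof of Theorem 2.1, the outputs for $z_l=0$ and
$z_l=1$ agree with probability at least $1-2n_l^{-3}$. The two targets differ by
$\lambda_l$. So, averaged over all the $b(i)$ and $z_i$,
$$
\Pr\{|\wt_{n_l}-T(F)|>n_l^{-1/l}\}\geq1/2-n_l^{-3}.
$$
By the reverse Fatou lemma, the upper limit of this probability is at least $1/2$ for
some fixed choice of the $b(i)$ and $z_i$. Finally $n_l^{-1/l}>n_l^{-\gamma}$ for large
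$l$. \done

\noindent{\bf Proof of Theorem 4.1.}
Suppose that an extension operator with constant $K$ exists. Use the weights of Example
1.1 and the model (\ref{model}) with $d=2a$. Fix $\ell\geq1$, and put
$\pi=\eta_+^\ell/2$ and $\epsilon^2=\pi/(4\log N)$. For large $N$ we have
$4\epsilon\leq\pi$ and $N>2/\epsilon^2$. Every measure
$\sum_{i\leq l}u_i\delta_{X_i}+\sum_{i>l}u_iF_i$ lies in $\cS_a$. So (b), (c) and Lemma
A.2 give, for each $b$,
$$
|E\widetilde H_b(\wF)-1|\leq CK\epsilon^{-r}/n .
$$
Now let $b$ be uniform, and let $U$ be the conditional mean of the functional $H_b$ given
the data. By linearity, the conditional mean of $\widetilde H_b(\wF)$ is
$\widetilde U(\wF)$, whose modulus is at most $K\|U\|_r$. By (a) and (c),
$$
\|U\|_r\leq C_r\epsilon^{-r}\sup_{G\in\cP}\Pr(G\mbox{ finds }b\mid X_1,\ldots,X_n).
$$
By (d), the supremum is at most $1/N$ outside the exceptional event of (e). Hence
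$$
1\leq CK(\log N)^{r/2}\left(n^{-1}+N^{-1}+n^{\ell+1}N^{-\ell}\right).
$$
Taking $n$ even and of order $N^{\ell/(\ell+2)}$ gives
$K\geq cN^{\ell/(\ell+2)}(\log N)^{-r/2}$. Since $\ell$ is arbitrary, and $K_N\geq1$ for
every $N$, the lower bound follows. The argument uses only functionals in $C^\infty$, and
on $R^s$ it applies for every large $N$. This proves the last assertion.

For the upper bound let $\|T\|_r\leq1$ and $k_l=2^lr$. Put $U_0=T^{[k_0]}$ and
$U_l=T^{[k_l]}-T^{[k_{l-1}]}$ for $l\geq1$. By Lemma A.3, on $\cP$ we have
$\sum U_l=T$ and $|U_l|_j\leq Ck_l^{j-r/2}$ for all $j$. A measure $\mu$ of mass 1 with
negative mass at most $2/k_l$ is within $4/k_l$ of its normalized positive part.
Expanding the polynomial $U_l$ about that point bounds its $j$th derivative at $\mu$ by
$$
\sum_{i\geq0}Ck_l^{j+i-r/2}(4/k_l)^i/i!\leq Ck_l^{j-r/2}.
$$

Fix a smooth $\phi\geq0$ that vanishes on $[0,\infty)$, satisfies $\phi(t)\geq t^--1$,
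and has bounded first and second derivatives. Summing over the $2N$ points $z$ of the
sample space, put
$$
\chi_l(\mu)=\psi\Big((2N)^{-1}\sum_z\phi(2Nk_l\,\mu\{z\})\Big).
$$
Then $\chi_l=1$ on $\cP$, and $\chi_l=0$ when the negative mass of $\mu$ exceeds $2/k_l$.
Its first two derivatives have norms $O(k_l)$ and $O(Nk_l^2)$. So
$\|\chi_lU_l\|_2\leq CNk_l^{2-r/2}$ on $\cS_a$. For $r\geq5$ these bounds are summable,
and $\widetilde T=\sum\chi_lU_l$ defines an extension operator with constant $CN$. \done

\end{document}
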